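\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\usepackage[lined,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{The trade-off between function evaluations and projections in derivative-free Riemannian optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-difference methods can find an $\epsilon$-critical point on a $d$-dimensional submanifold of $\R^n$ with $O(d\epsilon^{-2})$ function evaluations and only $O(\epsilon^{-2})$ retractions. This count leaves out the tangent basis needed at every iteration, which on a general manifold takes $d$ further projections. We charge retractions and tangent projections alike, and determine the trade-off between their number and the number of function evaluations. For $\lambda\ge1$, let $\alpha=\max\{\sqrt{\lambda\epsilon},\lambda\sqrt{d/n}\}$. We give a randomized method that uses $O(\lambda d\epsilon^{-2})$ function evaluations and $O(\epsilon^{-2}+d\sqrt{\log(e/\alpha)}/(\alpha\epsilon))$ projections if $\alpha<1$. If $\alpha\ge1$, it forms no basis and uses $O(\epsilon^{-2})$ projections. We then prove that, in high dimension, no randomized method improves on this trade-off by more than the square root of the logarithm. For large $n$, the optimal number $d\epsilon^{-2}$ of evaluations thus goes with about $d\epsilon^{-3/2}$ projections, while a dimension-free number of projections costs $\Theta(d\epsilon^{-3})$ evaluations.
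\end{abstract}

\section{Introduction}\label{sec:intro}

We study the minimization of a smooth function $f:\R^n\to\R$ over a $d$-dimensional submanifold $\M\subset\R^n$, when values of $f$ are available but its derivatives are not. The aim is an $\epsilon$-critical point, that is, a point $x\in\M$ with $\|\grad f(x)\|\le\epsilon$. A method for derivative-free Riemannian optimization (DFRO) pays for evaluating the objective and for handling the geometry. In general-purpose software \cite{Manopt}, the geometry is handled mainly by two routines: a retraction, which brings a step back to $\M$, and the orthogonal projection onto a tangent space.

Taminiau, Massart and Grapiglia \cite{TMG} asked how small the numbers of function evaluations and retractions can be made. Their intrinsic method (Int-RFD) needs $O(d\epsilon^{-2})$ of each. Their extrinsic method (Ext-RFD) takes differences along tangent lines in $\R^n$, and needs $O(d\epsilon^{-2})$ evaluations but only $O(\epsilon^{-2})$ retractions. The evaluation count has since been proved optimal in high dimension, already in the Euclidean case \cite{XiaYuan,Peng}.

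Both methods, however, need a tangent basis at every iterate. Unless a closed form is known, it is obtained by projecting $d$ vectors and orthonormalizing them. In the experiments of \cite{TMG}, this step cancels the advantage of Ext-RFD on two of the three test problems. Methods based on random tangent directions \cite{Li,Wang} likewise project each direction that they use. If every call to the geometry is counted, Ext-RFD therefore makes $O(d\epsilon^{-2})$ calls, as Int-RFD does. Differences along the $n$ coordinate axes reduce this to $O(\epsilon^{-2})$ calls, but take $O(n\epsilon^{-2})$ evaluations. We know of no better bounds for general submanifolds, and of no lower bound that links the two costs. Can both be small at once?

This paper answers the question by determining the whole trade-off. Let $\FE$ be the number of function evaluations and $\PE$ the number of projections, onto $\M$ or onto a tangent space. For $\lambda\ge1$, define
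\begin{equation}\label{eq:alpha}
\alpha=\alpha(\lambda)=\max\Big\{\sqrt{\lambda\epsilon},\ \lambda\sqrt{d/n}\Big\}.
\end{equation}
Our first contribution is a method with $\FE=O(\lambda d\epsilon^{-2})$ and
\[
\PE=O\Big(\epsilon^{-2}+\frac{d\sqrt{\log(e/\alpha)}}{\alpha\epsilon}\Big)\quad\text{if }\alpha<1,
\qquad \PE=O(\epsilon^{-2})\quad\text{if }\alpha\ge1
\]
(Corollary~\ref{cor:upper}). It keeps an outdated tangent basis for many iterations and corrects it with a rough random estimate of $\nabla f$. Table~\ref{tab} shows the two ends of this family.

Our second and main contribution is a matching lower bound (Theorem~\ref{thm:lower}). If $d$ is at least of order $\epsilon^{-2}\log(1/\epsilon)$, then every method needs $\PE=\Omega(\epsilon^{-2})$. If moreover $\FE\le\lambda d\epsilon^{-2}$ and $\alpha$ is below an absolute constant, then it needs $\PE=\Omega(d/(\alpha\epsilon))$. This holds for randomized methods that evaluate $f$ exactly and anywhere in $\R^n$. In particular, the pair $\FE=O(d\epsilon^{-2})$, $\PE=O(\epsilon^{-2})$ is attainable in this regime only if $n=O(d)$. For $n\ge d\epsilon^{-2}$, the optimal costs satisfy
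\[
\FE\cdot\PE^2\asymp d^3\epsilon^{-5},
\]
up to a logarithmic factor, until $\FE$ reaches the order $d\epsilon^{-3}$. There $\PE$ drops from the order $d\epsilon^{-1}$ to the order $\epsilon^{-2}$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & $\FE$ & $\PE$\\ \hline
Int-RFD, Ext-RFD \cite{TMG} & $d\epsilon^{-2}$ & $d\epsilon^{-2}$\\ \hline
Coordinate differences & $n\epsilon^{-2}$ & $\epsilon^{-2}$\\ \hline
Algorithm~\ref{alg}, $\lambda=1$ & $d\epsilon^{-2}$ & $\epsilon^{-2}+\min\{d\epsilon^{-3/2},\sqrt{nd}\,\epsilon^{-1}\}\sqrt{\log(e/\epsilon)}$\\ \hline
Algorithm~\ref{alg}, $\alpha=1$ & $\min\{d\epsilon^{-3},\sqrt{nd}\,\epsilon^{-2}\}$ & $\epsilon^{-2}$\\ \hline
\end{tabular}
\caption{Orders of the worst-case costs. A tangent basis counts as $d$ projections.}
\label{tab}
\end{table}

Several ingredients come from earlier work. The estimate of $\nabla f$ combines Gaussian differences \cite{NS} with the recursive variance reduction of SARAH and SPIDER \cite{SARAH,SPIDER}; a related use of stored gradient sketches appears in \cite{SEGA}. We bound its error by chaining, as is done for random embeddings of manifolds \cite{BW,EW}. Reusing a basis is analogous to reusing a Hessian \cite{Doikov}. The lower bound builds on the hidden chains of \cite{Carmon}. Xia and Yuan \cite{XiaYuan} attach a $\Theta(d)$-dimensional estimation problem to each link of such a chain, and hiding a signal from adaptive measurements in Gaussian noise is standard in sparse recovery \cite{PW}. The new step is to split each estimation problem between the manifold and the objective, so that it can be solved with many calls to either oracle but not with few calls to both.

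Section~\ref{sec:prelim} fixes the model and proves two geometric lemmas. Section~\ref{sec:method} presents the method and its complexity, and Section~\ref{sec:lower} proves the lower bounds.

\paragraph{Notation:} Norms are Euclidean or operator norms. We write $P_x$ for the orthogonal projector onto $T_x\M$ and $P_x^\perp=I-P_x$, so that $\grad f(x)=P_x\nabla f(x)$. The point of $\M$ nearest to $v$ is $\Pi(v)$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\section{Preliminary material}\label{sec:prelim}

\subsection{Problem assumptions and oracles}

An instance consists of $\M$, $f$ and a starting point $x_0\in\M$, subject to the following assumptions.

\medskip\noindent\textbf{A1.} $\M$ is a smooth $d$-dimensional submanifold and a closed subset of $\R^n$, and
\[
\|P_x^\perp(y-x)\|\le\tfrac12\|y-x\|^2,\qquad \|P_x-P_y\|\le\|x-y\|,\qquad\forall x,y\in\M .
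\]
\noindent\textbf{A2.} $\nabla f$ is $1$-Lipschitz on $\R^n$, $\|\nabla f\|\le1$ on $\M$, and $f(x_0)-\inf_\M f\le1$.
\medskip

The first inequality in A1 says that the reach of $\M$ is at least one \cite[Theorem 4.18]{Federer}. Hence $\Pi(v)$ is unique whenever $\operatorname{dist}(v,\M)<1$.

\begin{remark}
The unit constants are a normalization. Every compact submanifold satisfies A1 with the right-hand sides multiplied by some $\kappa$. Suppose that A2 holds with constants $L$, $G$ and $\Delta$, and let $G'=\max\{G,\kappa\Delta,\sqrt{L\Delta}\}$. Measuring lengths in units of $\Delta/G'$ and values in units of $\Delta$ gives A1 and A2, with $\epsilon$ replaced by $\epsilon/G'$.
\end{remark}

\begin{definition}
The \emph{projection oracle} takes $(v,\eta)\in\R^n\times\R^n$. If $\operatorname{dist}(v,\M)\le1/2$, it returns $x=\Pi(v)$ and $P_x\eta$. Otherwise it reports that $v$ is too far. A pair $(\FE,\PE)$ is \emph{achievable} for $(d,n,\epsilon)$ if some randomized method, given $d,n,\epsilon$ and $x_0$, makes at most $\FE$ evaluations of $f$ and at most $\PE$ calls to this oracle, and returns an $\epsilon$-critical point with probability at least $2/3$ on every instance.
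\end{definition}

One call thus provides a tangent projection or the projection retraction $R_x(\eta)=\Pi(x+\eta)$ of \cite{AM}. Methods are measurable, evaluations are exact and allowed anywhere in $\R^n$, and all other computation is free.

\subsection{Auxiliary results}

The first lemma is the usual descent inequality.

\begin{lemma}\label{lem:step}
Suppose that A1 and A2 hold. Let $\eta\in T_x\M$ with $\|\eta\|\le r\le1/2$, and let $y=\Pi(x+\eta)$. Then $\|y-x\|\le2r$ and $f(y)\le f(x)+\ip{\grad f(x)}{\eta}+6r^2$.
\end{lemma}

\begin{proof}
Since $\|x+\eta-y\|\le\|\eta\|$, we have $\|y-x\|\le2r$. The vector $x+\eta-y$ is normal at $y$, so
\[
\|x+\eta-y\|\le\|P_y^\perp(x-y)\|+\|(P_x-P_y)\eta\|\le4r^2 .
\]
Insert this into $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+2r^2$.
\end{proof}

The second lemma measures the set of directions that an outdated basis misses. For $x_*\in\M$, let $B=\{x\in\M:\|x-x_*\|\le1/4\}$ and define, for $0<a<1$,
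\begin{align*}
\W_a(x_*)&=\{P_{\bar x}^\perp\eta:\ x,\bar x\in B,\ \|x-\bar x\|\le a,\ \eta\in T_x\M,\ \|\eta\|\le1\},\\
\W_1(x_*)&=\{\eta:\ x\in B,\ \eta\in T_x\M,\ \|\eta\|\le1\}.
\end{align*}

\begin{lemma}\label{lem:cover}
Suppose that A1 holds, and let $a,\delta\in(0,1]$. The vectors of $\W_a(x_*)$ have norm at most $a$, and $\W_a(x_*)$ is covered by at most $(9/\delta)^{3d}$ balls of radius $\delta$.
\end{lemma}

\begin{proof}
Let $a<1$. The norm bound follows from $P_{\bar x}^\perp\eta=(P_x-P_{\bar x})\eta$. For $x,y\in B$,
\[
\|P_{x_*}^\perp(y-x)\|\le\|P_x^\perp(y-x)\|+\|P_x-P_{x_*}\|\,\|y-x\|\le\tfrac12\|y-x\| .
\]
So $P_{x_*}$ shrinks distances in $B$ by a factor of at most two. With $\delta'=\delta/3$, a volume comparison in $T_{x_*}\M$ gives a $\delta'$-net of $B$ with at most $(3/\delta')^d$ points. At each net point, take a $\delta'$-net of the unit tangent ball, again with at most $(3/\delta')^d$ points. Given $(x,\bar x,\eta)$, choose net points $x'$ and $\bar x'$ within $\delta'$ of $x$ and $\bar x$, and a net vector $\eta'\in T_{x'}\M$ within $\delta'$ of $P_{x'}\eta$. Then $\|\eta-\eta'\|\le2\delta'$ and $\|P_{\bar x}^\perp\eta-P_{\bar x'}^\perp\eta'\|\le3\delta'$. For $a=1$, omit $\bar x$.
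\end{proof}

\section{A finite-difference method with lazy tangent bases}\label{sec:method}

Suppose that a tangent basis was computed at $\bar x$ and that the current point is $x$, with $\|x-\bar x\|\le a$. Then
\[
\grad f(x)=P_xP_{\bar x}\nabla f(x)+P_xP_{\bar x}^\perp\nabla f(x).
\]
The first term costs $d$ differences along the old basis and one projection. In the second, $\nabla f(x)$ is seen through an operator of rank at most $d$ and norm at most $a$. It can therefore be replaced by an estimate with a random error of size about $\epsilon/(a\sqrt d)$ in each direction. Such an estimate may be far from $\nabla f(x)$ in norm, and it can be built without calling the projection oracle.

Let $\epsilon\in(0,1]$ and $\lambda\ge1$, and let $K_0\ge1$ be a sufficiently large absolute constant. Set $a=1$ if $\alpha\ge1$, and $a=\alpha/\sqrt{\log(e/\alpha)}$ otherwise. The other parameters are
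\[
r=\frac{\epsilon}{40},\quad m=\lceil K_0\lambda d\rceil,\quad
N_b=\Big\lceil\frac a\epsilon\Big\rceil,\quad
N_v=\min\Big\{\Big\lfloor\frac1\epsilon\Big\rfloor,\Big\lceil\frac nm\Big\rceil\Big\},\quad
h=\frac{\epsilon^2}{200(n+2)^{3/2}} .
\]
We write $\delta_hf(x;\xi)=(f(x+h\xi)-f(x))/h$. Every Gaussian vector in Algorithm~\ref{alg} is a new independent sample of $N(0,I_n)$.

\begin{algorithm}[h]
\caption{Riemannian finite-difference method with lazy bases (Lazy-RFD)}\label{alg}
\textbf{Step 0.} Given $x_0\in\M$, set $\mathcal B=\emptyset$ and $k_{\max}=\lceil r^{-2}\rceil$. Perform Steps 1.1--1.4 for $k=0,\dots,k_{\max}-1$.\\
\textbf{Step 1.1.} If $a<1$ and $N_b$ divides $k$, project $d$ Gaussian vectors onto $T_{x_k}\M$, orthonormalize them, and let $\mathcal B$ be the resulting basis.\\
\textbf{Step 1.2.} If $N_v$ does not divide $k$, draw Gaussian vectors $\xi_1,\dots,\xi_m$ and set
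\[
v_k=v_{k-1}+\frac1m\sum_{i=1}^m\big(\delta_hf(x_k;\xi_i)-\delta_hf(x_{k-1};\xi_i)\big)\xi_i .
\]
Otherwise restart: if $mN_v\ge n$, set $v_k=\sum_{i=1}^n\delta_hf(x_k;e_i)e_i$, where the $e_i$ are the coordinate vectors; if $mN_v<n$, let $v_k$ be the average of $\delta_hf(x_k;\xi)\xi$ over $mN_v$ Gaussian vectors $\xi$.\\
\textbf{Step 1.3.} Compute
\[
g_k=P_{x_k}\Big(v_k+\sum_{u\in\mathcal B}\big(\delta_hf(x_k;u)-\ip{v_k}{u}\big)u\Big).
\]
\textbf{Step 1.4.} Set $x_{k+1}=\Pi(x_k-rg_k/\|g_k\|)$, or $x_{k+1}=x_k$ if $g_k=0$.\\
\textbf{Step 2.} Return one of $x_0,\dots,x_{k_{\max}-1}$, chosen uniformly at random.
\end{algorithm}

We first show that the method succeeds if its gradient estimates are accurate on average.

\begin{theorem}\label{thm:descent}
Suppose that A1 and A2 hold and that $\Ex\|g_k-\grad f(x_k)\|\le r$ for all $k$. Then Algorithm~\ref{alg} returns an $\epsilon$-critical point with probability at least $3/4$.
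\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step},
\[
f(x_{k+1})\le f(x_k)-r\|\grad f(x_k)\|+2r\|g_k-\grad f(x_k)\|+6r^2 .
\]
Sum over $k$ and take expectations. The expected gradient norm at the output is at most $1/(rk_{\max})+8r\le9r<\epsilon/4$, and Markov's inequality concludes.
\end{proof}

We now verify the hypothesis. The iterates depend on the error in $v_k$, so this error has to be bounded uniformly over the tangent spaces that they can reach.

\begin{lemma}\label{lem:accuracy}
Under A1 and A2, $\Ex\|g_k-\grad f(x_k)\|\le r$ for all $k$.
\end{lemma}

\begin{proof}
Let $k_0\le k$ be the last restart, and condition on everything that precedes Step~1.2 of iteration $k_0$. Let $\tilde v_k$ be formed like $v_k$, from the same iterates and samples, but with exact directional derivatives. Put $\zeta=\tilde v_k-\nabla f(x_k)$.

We have $|\delta_hf(x;\xi)-\ip{\nabla f(x)}{\xi}|\le h\|\xi\|^2/2$, and $\Ex\|\xi\|^3\le(n+2)^{3/2}$ for Gaussian $\xi$. The truncation errors thus contribute at most $N_vh(n+2)^{3/2}+h\sqrt d/2\le r/2$ to the expected error of $g_k$. The rest of the error is $P_{x_k}\zeta$ if $a=1$. If $a<1$, it is $P_{x_k}P_{\bar x}^\perp\zeta$, where $\bar x$ is the point at which $\mathcal B$ was computed. Steps have length at most $\epsilon/20$, so $\|x_k-\bar x\|\le a/20$ and $\|x_k-x_{k_0}\|\le1/20$. In both cases,
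\begin{equation}\label{eq:sup}
\Ex\|g_k-\grad f(x_k)\|\le\frac r2+\Ex\sup_{w\in\W_a(x_{k_0})}\ip{\zeta}{w}.
\end{equation}

Fix a unit vector $w$. For a fixed vector $g$ and a Gaussian vector $\xi$, diagonalizing the quadratic form $\ip\xi g\ip\xi w$ gives
\[
\Ex\exp\big(\theta(\ip\xi g\ip\xi w-\ip gw)\big)\le\exp(2\theta^2\|g\|^2)\qquad\text{if }|\theta|\,\|g\|\le1/4 .
\]
Now $\ip\zeta w$ is a sum of martingale differences. Each of the fewer than $N_v$ updates averages $m$ such terms, with $g=\nabla f(x_j)-\nabla f(x_{j-1})$ and hence $\|g\|\le\epsilon$. The restart contributes nothing if $mN_v\ge n$. Otherwise it averages $mN_v$ terms with $\|g\|\le1$, and then $N_v\ge1/(2\epsilon)$. Therefore
\[
\Ex e^{\theta\ip\zeta w}\le\exp(10\theta^2\epsilon^2N_v/m)\qquad\text{for }|\theta|\le m/(8\epsilon).
\]
It follows that the maximum of $\ip{\zeta}{\cdot}$ over at most $e^H$ fixed vectors of norm at most $\delta$ has expectation at most $C\delta\epsilon(\sqrt{N_vH/m}+H/m)$.

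For $j\ge1$, take the cover of Lemma~\ref{lem:cover} with radius $\delta_j=2^{-j}a$. For $j=0$, take the single center $0$. Each $w\in\W_a(x_{k_0})$ is a sum of differences between centers of consecutive covers. At level $j$, these differences have norm at most $3\delta_j$, and there are at most $(9/\delta_j)^{6d}$ of them. Summing over $j$, with $\Lambda=\log(e/a)$, we obtain
\[
\Ex\sup_{w\in\W_a(x_{k_0})}\ip\zeta w\le C\epsilon\Big(a\sqrt{N_vd\Lambda/m}+a\Lambda d/m\Big).
\]
The choice of parameters gives $N_vd/m\le(1+\alpha^{-2})/K_0$, $a^2\Lambda(1+\alpha^{-2})\le4$ and $a\Lambda\le1$. The right-hand side is thus at most $3C\epsilon/\sqrt{K_0}$. This is at most $r/2$ for large $K_0$, and \eqref{eq:sup} concludes.
\end{proof}

\begin{corollary}\label{cor:upper}
Under A1 and A2, Algorithm~\ref{alg} returns an $\epsilon$-critical point with probability at least $3/4$, using
\[
\FE=O(\lambda d\epsilon^{-2}),\qquad
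\PE=\begin{cases}O\big(\epsilon^{-2}+d\sqrt{\log(e/\alpha)}/(\alpha\epsilon)\big)&\text{if }\alpha<1,\\ O(\epsilon^{-2})&\text{if }\alpha\ge1.\end{cases}
\]
Only $O(\epsilon^{-2})$ of the projections are retractions.
\end{corollary}

\begin{proof}
The probability bound follows from Theorem~\ref{thm:descent} and Lemma~\ref{lem:accuracy}. Each iteration uses at most $2m+d+2$ evaluations and two projections. In addition, a restart uses at most $mN_v$ evaluations every $N_v$ iterations, and for $a<1$ a basis uses $d$ projections every $N_b$ iterations.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

Xia and Yuan \cite[Theorem 2.3]{XiaYuan} proved that, for $\epsilon\le c$ and $d\ge C\epsilon^{-2}\log(1/\epsilon)$, a randomized method needs $\Omega(d\epsilon^{-2})$ exact evaluations to find an $\epsilon$-critical point of a $1$-Lipschitz function on $\R^d$ with $1$-Lipschitz gradient and initial gap at most one. Taking $\M$ flat shows that the restriction $\lambda\ge1$ loses nothing. The next theorem, whose proof does not use that result, shows that the rest of Corollary~\ref{cor:upper} is sharp up to the factor $\sqrt{\log(e/\alpha)}$.

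\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le c$ and $C\epsilon^{-2}\log(1/\epsilon)\le d<n$, and let $(\FE,\PE)$ be achievable for $(d,n,\epsilon)$.
\begin{itemize}
\item[(a)] $\PE\ge c\,\epsilon^{-2}$.
\item[(b)] If $\FE\le\lambda d\epsilon^{-2}$ for some $\lambda\ge1$ with $\alpha(\lambda)\le c$, then
\[
\PE\ge\frac{c\,d}{\alpha(\lambda)\,\epsilon}=c\min\Big\{\frac{d}{\sqrt\lambda\,\epsilon^{3/2}},\ \frac{\sqrt{nd}}{\lambda\epsilon}\Big\}.
\]
\end{itemize}
\end{theorem}

The proof of (b) forces the method along a path of length about $1/\epsilon$, on which it must estimate a sequence of vectors $u_j$. The vector $u_j$ is present in $\nabla f$ only as $Uu_j$ plus noise, where the random isometry $U$ describes how the tangent space is tilted. Projections can reveal $U$, and evaluations can average out the noise. We show that one of the two has to be done.

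\subsection{A chain of estimation problems}

Fix a smooth nondecreasing $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For $r\in\R$, $\tau>0$ and $v$ in any Euclidean space, let
\[
\varphi(r)=\int_{-\infty}^r\psi(r'-1)\,dr',\qquad
\omega(v)=1-\psi(5\|v\|-1),\qquad
s_\tau(v)=\big(1-\psi(\|v\|/\tau-2)\big)v .
\]
Thus $\omega(v)=1$ for $\|v\|\le1/5$ and $\omega(v)=0$ for $\|v\|\ge2/5$. Likewise, $s_\tau(v)=v$ for $\|v\|\le2\tau$ and $s_\tau(v)=0$ for $\|v\|\ge3\tau$. We have $\|Ds_\tau\|\le C$ and $\|D^2s_\tau\|\le C/\tau$. Fix an absolute constant $C_1\ge\max\{2\sup\|Ds_\tau\|^2,\ 8\sup\|\nabla\omega\|\}$.

For a unit vector $\pi\in\R^q$ and $y\in\R^q$, define
\[
V_\pi(y)=\varphi(\|y\|)-W_\pi(y),\qquad
W_\pi(y)=\varphi\big(5\ip\pi y-3\|y\|-3\varphi(\|y\|-2)\big).
\]
Both $W_\pi(y)$ and $\omega(\frac27y-\pi)$ vanish unless
\begin{equation}\label{eq:support}
\|y\|>\tfrac12\quad\text{and}\quad\ip\pi y>\tfrac35\|y\| .
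\end{equation}
Hence $V_\pi$ is smooth, with first and second derivatives bounded by $C$. Also $V_\pi\ge-8$, because the argument of $\varphi$ in $W_\pi$ is at most $8$. The next lemma shows that a small push in the direction $\pi$ removes all critical points of $V_\pi$ near the origin.

\begin{lemma}\label{lem:V}
(i) If $\|y\|\le3$ and $\gamma\ge0$, then $\|\nabla V_\pi(y)-\gamma\pi\|\ge\frac35\max\{\varphi'(\|y\|),\gamma\}$.

(ii) If $\|\nabla V_\pi(y)\|\le1/100$, then either $\|y\|\le2$ and $\omega(\frac27y-\pi)=0$, or $\|y\|\ge3$ and $\omega(\frac27y-\pi)=1$.
\end{lemma}

\begin{proof}
The case $y=0$ is clear. Let $r=\|y\|$ and $\hat y=y/r$, and let $\zeta$ be the argument of $\varphi$ in $W_\pi$. Then $\nabla V_\pi=A\hat y-B\pi$, where
\[
A=\varphi'(r)+3\big(1+\varphi'(r-2)\big)\varphi'(\zeta),\qquad B=5\varphi'(\zeta).
\]
(i) If $\ip\pi{\hat y}\le4/5$, the distance between $A\hat y$ and $(B+\gamma)\pi$ is at least $\frac35\max\{A,B+\gamma\}$. Otherwise $\zeta\ge r$, so $B+\gamma-A=2\varphi'(\zeta)-\varphi'(r)+\gamma\ge\varphi'(r)+\gamma$.

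(ii) If $r\le2$, then $\|\frac27y-\pi\|\ge\frac37>\frac25$. Part (i) excludes $2<r\le3$. For $r\ge4$ we have $A-B\ge1$, which is also excluded. For $3<r<4$ we have $A\ge1$ and $|A-B|\le1/100$. Hence $\|\hat y-\pi\|\le1/50$ and $\|\frac27y-\pi\|\le\frac17+\frac1{50}<\frac15$.
\end{proof}

Let $T\le\epsilon^{-2}$ be a positive integer, $q=\lceil90\log d\rceil$ and $D=d-1-qT$. Under the hypotheses of Theorem~\ref{thm:lower}, $D\ge d/2$ and $T\le D/16$. Write points of $\R^d$ as
\[
X=(t,p,y_1,\dots,y_T)\in\R\times\R^D\times(\R^q)^T .
\]
We call the indices $1,\dots,T$ \emph{stages}. Take unit vectors $\pi_1,\dots,\pi_T\in\R^q$, a set $J$ of stages, and vectors $u_j\in\R^D$ for $j\in J$. Put
\[
\omega_j=\omega(\tfrac27y_j-\pi_j),\quad\omega_0=1,\quad\omega_{T+1}=0,\qquad
\theta_j(p)=\begin{cases}\omega(16(p-u_j))&\text{if }j\in J,\\1&\text{otherwise.}\end{cases}
\]
Let $\chi$ be smooth, convex and even, with $\chi(0)=0$ and $\chi'=1$ on $[1/10,\infty)$. Let $\Psi(p)=\int_0^{\|p\|}\varrho$, where $\varrho$ is smooth and nondecreasing, $\varrho(r)=r$ on $[0,3/2]$, and $\varrho=C_1+1$ on $[2,\infty)$. For a small absolute constant $\beta>0$, define
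\begin{align}
F(X)={}&\sum_{j=1}^TV_{\pi_j}(y_j)+\beta\Big[\chi(t-1)+\sum_{j=1}^T\omega_j\big(\chi(t-j-1)-\chi(t-j)\big)\Big]\notag\\
&+\beta^2\Psi(p)-\beta^3\sum_{j=1}^T\big(\omega_{j-1}\theta_j(p)+\omega_{j+1}\big)\ip{\pi_j}{s_1(y_j)} .\label{eq:F}
\end{align}
The block $y_j$ records whether stage $j$ is complete, $t$ moves to the first incomplete stage, and $p$ holds a guess of $u_j$.

\begin{lemma}\label{lem:chain}
Suppose that
\begin{equation}\label{eq:u}
\|u_j\|\le1\quad\text{for all }j\in J,\qquad\|u_j-u_{j'}\|>1/20\quad\text{for all distinct }j,j'\in J.
\end{equation}
(i) We have $\|\nabla^2F\|\le C$, $\|\nabla_{y_j}F\|\le C$, $\|\nabla F\|\le C\sqrt T$ and $F(0)-\inf F\le CT$.

\noindent(ii) Let $H(t,p)$ be smooth, with $\|\nabla_pH\|\le C_1$ everywhere. For $\|p\|\le2$, assume that $|\partial_tH|\le C_1$, and that $\|\nabla_pH-u_j\|\le1/200$ whenever $j\in J$ and $|t-j|\le1/10$. Then
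\[
\|\nabla(F-\beta^2H)(X)\|\le\beta^4\quad\Longrightarrow\quad\omega_T=1 .
\]
\end{lemma}

\begin{proof}
(i) Each $y_j$ occurs in a bounded number of summands, and is coupled only to $y_{j\pm1}$, $t$ and $p$. The differences $\chi(t-j-1)-\chi(t-j)$ are bounded by one, and at most two of them have nonzero derivatives at any $t$. By \eqref{eq:u}, at most one $\theta_j$ has nonzero derivatives at any $p$. So every block of $\nabla F$ is bounded, and every block row of $\nabla^2F$ has a bounded number of nonzero blocks, each of them bounded. Finally, $F(0)\le1$ and every summand is at least $-C$.

(ii) The terms other than $V_{\pi_j}$ contribute at most $C\beta$ to the gradient in $y_j$. For small $\beta$, Lemma~\ref{lem:V}(ii) thus applies to every $y_j$. In particular $\omega_j\in\{0,1\}$, and so $\nabla\omega_j=0$. If $\omega_j=0$, then $\|y_j\|\le2$ and the gradient in $y_j$ equals
\[
\nabla V_{\pi_j}(y_j)-\beta^3\big(\omega_{j-1}\theta_j(p)+\omega_{j+1}\big)\pi_j .
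\]
By Lemma~\ref{lem:V}(i), this forces $\omega_{j-1}\theta_j(p)+\omega_{j+1}\le5\beta/3<1$.

Suppose that $\omega_T=0$, and let $k$ be the first stage with $\omega_k=0$. The last inequality shows that $\omega_j=0$ for all $j\ge k$, and that $\theta_k(p)<1$. Hence $k\in J$. Since $s_1(y_j)=0$ for $j<k$, only the term $j=k$ of the last sum in \eqref{eq:F} depends on $p$. The gradient in $p$ then gives
\[
\|\nabla\Psi(p)-\nabla_pH\|\le C\beta\le1/200,
\]
and so $\|p\|<2$. The bracket in \eqref{eq:F} telescopes to $\chi(t-k)$. The derivative in $t$ gives $|\chi'(t-k)|\le C_1\beta+\beta^3<1$, so $|t-k|\le1/10$. Consequently $\|\nabla\Psi(p)-u_k\|\le1/100$. This implies $\varrho(\|p\|)<3/2$, so $\nabla\Psi(p)=p$. Then $\|p-u_k\|\le1/100$ and $\theta_k(p)=1$, a contradiction.
\end{proof}

From now on, the $\pi_j$ are independent and uniform on the unit sphere. Let $\K_j=\{y\ne0:\ip{\pi_j}y\ge\|y\|/3\}$. The spherical cap bound \cite[Lemma 2.2]{Ball} gives, for every fixed $y$,
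\begin{equation}\label{eq:cap}
\Prob(y\in\K_j)\le e^{-q/18}\le d^{-5}.
\end{equation}
For $1\le k\le T+1$, let $F^{(k)}$ be obtained from $F$ by replacing $W_{\pi_j}$ and $\omega_j$ with zero for all $j\ge k$. It satisfies the same derivative bounds as $F$, and has two further properties.
\begin{itemize}
\item[(P1)] $F^{(k)}$ does not depend on $\pi_{k+1},\dots,\pi_T$. Where $\theta_k(p)=0$, it does not depend on $\pi_k$ either.
\item[(P2)] If $y_j\notin\K_j$ for all $j\ge k$, then $F^{(k)}(X')=F(X')$ whenever $\max_j\|y_j'-y_j\|\le1/10$.
\end{itemize}
Property (P2) holds because a vector within $1/10$ of one satisfying \eqref{eq:support} for $\pi_j$ lies in $\K_j$.

\subsection{The cost of one estimation problem}

We use the following small-ball estimate. If $Z$ is a Gaussian vector in $\R^D$ whose covariance has at least $D/2$ eigenvalues of size at least $1/(16D)$, then
\begin{equation}\label{eq:smallball}
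\Prob(\|Z-p\|\le1/40)\le2^{-D}\qquad\text{for every }p\in\R^D .
\end{equation}
Indeed, this probability is at most $e^{D/4}\,\Ex e^{-400D\|Z-p\|^2}\le(e/51)^{D/4}$.

The next lemma is where the two oracles interact.

\begin{lemma}\label{lem:estimation}
Let $\nu\ge D\ge8$ and $\Gamma>0$. Let $U\in\R^{\nu\times D}$ be a uniformly random matrix with orthonormal columns, and let $u\sim N(0,I_D/(8D))$ and $\xi\sim N(0,\Gamma^2I_\nu/\nu)$, all independent. Consider an adaptive procedure that requests at most $D/8$ products of vectors with $U$ or $U^T$, and at most $\Gamma^2D/100$ inner products of vectors with $w=Uu+\xi$. If it outputs at most $Q$ points, the probability that one of them is within $1/40$ of $u$ is at most $1/100+Q2^{-D}$.
\end{lemma}

\begin{proof}
We may assume that the procedure is deterministic. Let $\sigma^2=\Gamma^2/\nu$, let $S$ be the span of the vectors whose inner product with $w$ is requested, and let $A=U^TP_SU$. We condition in two different ways.

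First condition on $u$ and $\xi$. Write $U$ as the restriction to $\R^D\subset\R^\nu$ of a Haar orthogonal matrix $O$. Reveal $Ou$ at the start, which determines $w$, and answer each product with $U$ or $U^T$ by the full product with $O$ or $O^T$. These data determine $S$. They fix $O$ on a subspace $E$ of dimension at most $D/8+1$. By invariance of Haar measure, applied one product at a time, $O$ is conditionally a uniformly random isometry from $E^\perp$ onto $(OE)^\perp$; this is the conditioning argument used in \cite{VAMP}. For each unit vector $v\in E'=\R^D\cap E^\perp$, the conditional mean of $v^TAv=\|P_SOv\|^2$ is therefore at most
\[
\frac{\dim S}{\nu-\dim E}\le\frac{2\sigma^2D}{100}.
\]
With probability at least $99/100$, the trace of the form $A$ on $E'$ is then at most $2\sigma^2D^2$. In that case, at most $D/4$ of its eigenvalues on $E'$ exceed $8\sigma^2D$. Since $\dim E'-D/4\ge D/2$, the min-max principle gives
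\begin{equation}\label{eq:event}
\Prob\big(A\text{ has at least }D/2\text{ eigenvalues not exceeding }8\sigma^2D\big)\ge99/100 .
\end{equation}

Now condition instead on $U$ and on the answers to the inner-product requests. These data determine $A$ and the output. Given $U$, the pair $(u,w)$ is Gaussian, and each requested linear functional is determined by the earlier answers. The conditional law of $u$ is thus Gaussian, with inverse covariance $8DI+\sigma^{-2}A$. On the event in \eqref{eq:event}, the estimate \eqref{eq:smallball} applies to each output point.
\end{proof}

\subsection{The hard instances}

Our manifolds are graphs $\M=\{\iota(X):X\in\R^d\}$, where $\iota(X)=(X,\Phi(X))$ and $\|D\Phi\|,\|D^2\Phi\|\le C$. For $x=\iota(X)$ and $x'=\iota(X')$, Taylor's formula gives $\|P_x^\perp(x'-x)\|\le C\|X'-X\|^2$ and $\|P_x^\perp P_{x'}\|\le C\|X'-X\|$. So A1 holds up to a constant factor. Moreover,
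\begin{equation}\label{eq:pullback}
\|\nabla(f\circ\iota)(X)\|\le C\|\grad f(x)\| .
\end{equation}
If $x$ is the point of $\M$ nearest to $v=(v',v'')\in\R^d\times\R^{n-d}$, then
\begin{equation}\label{eq:nearest}
X-v'=D\Phi(X)^T(v''-\Phi(X)).
\end{equation}

Let $C_0$ be a large absolute constant, and let $\mu$ be the power of two in $[C_0^3\epsilon,2C_0^3\epsilon)$. It suffices to work with instances that satisfy A1 and A2 with all constants multiplied by $C_0$, with oracle radius $1/(2C_0)$, and with tolerance $\mu/C_0$. Indeed, replacing $\M$ by $C_0\M$ and $f$ by $f(\cdot/C_0)/C_0$ restores A1, A2 and the radius $1/2$, and divides gradients by $C_0^2$. In both proofs, the output is treated as one more point submitted by the method.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $T=\mu^{-2}$, $J=\emptyset$ and $\Phi(X)=(\mu^2F(X/\mu),0,\dots,0)$. Let $f$ be the $(d+1)$-th coordinate and $x_0=\iota(0)$. Neither $f$ nor $x_0$ depends on the $\pi_j$. By Lemma~\ref{lem:chain}(i), the instance is admissible. By \eqref{eq:pullback} and Lemma~\ref{lem:chain}(ii) with $H=0$, a successful output has $y_T\in\K_T$.

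Consider a call $(v,\eta)$ with $v$ within the oracle radius. By \eqref{eq:nearest}, the $y_j$-blocks of $v$ and $\Pi(v)$ differ by at most $C\mu/(2C_0)<\mu/10$. The same holds for the graph built from $F^{(k)}$. By (P2), the two graphs give the same answer to any call whose $y_j$-block avoids $\K_j$ for all $j\ge k$.

Suppose that $\PE<T$, and consider the auxiliary run in which the $k$-th call is answered using $F^{(k)}$. By (P1), its $k$-th submitted point is independent of $\pi_k,\dots,\pi_T$. By \eqref{eq:cap}, with probability at least $1-T^2d^{-5}$, this point has $y_j\notin\K_j$ for all $k$ and all $j\ge k$. The auxiliary run is then the true run, and its output fails. Hence $\PE\ge T\ge c\epsilon^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $K$ be an absolute constant, large in terms of $C_0$, and let $c\le1/(2K^2)$.

\medskip\noindent\textbf{Step 1: parameters.}
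Choose powers of two $a\in[K^2\alpha,2K^2\alpha)$ and $\ell\in[K\lambda\epsilon/a^2,2K\lambda\epsilon/a^2)$, and set
\[
\rho=\min\{a,\ell\},\qquad N=\max\{a,\ell\}/\rho,\qquad T=\frac1{\mu\rho},\qquad\Gamma=\frac{a\ell}\mu,\qquad\nu=n-d .
\]
By \eqref{eq:alpha} and $\alpha\le c$, we have $a,\ell\le1$ and $\nu\ge n/2\ge D$. Since $a^2\ell\ge K\epsilon\ge\mu$ and $a\ge K^2\lambda\sqrt{d/n}$,
\begin{equation}\label{eq:params}
\mu\le\rho,\qquad T\le\epsilon^{-2},\qquad\frac1a\le\Gamma\le\frac2K\sqrt{\frac nd}.
\end{equation}
Counting the output as an evaluation, there are at most $Q=\lambda d\epsilon^{-2}+1\le d^3$ evaluations.

The manifold will change on the length scale $a$, and the noise on the length scale $\ell$. Accordingly, we use \emph{frames} $i=1,\dots,1/(\mu a)$ and \emph{windows} $b=1,\dots,1/(\mu\ell)$. Let
\[
J=\{Nk-l:\ k,l\in\mathbb Z,\ 1\le k\le T/N,\ 0\le l\le N/10\}.
\]
For each $j\in J$, there are a unique frame $i(j)$ and a unique window $b(j)$ such that
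\begin{equation}\label{eq:plateau}
\omega(\rho t/a-i(j))=\omega(\rho t/\ell-b(j))=1\qquad\text{whenever }|t-j|\le1/10 .
\end{equation}
For $j=Nk-l$, one of these indices is $j$ and the other is $k$. In particular, the pair $(i(j),b(j))$ determines $j$. At least a tenth of the frames are used, and each used frame carries the same number of stages of $J$. The same is true of the windows. A window carries at most $\max\{1,\ell/a\}\le\Gamma^2$ stages.

\medskip\noindent\textbf{Step 2: the instance.}
Draw $U_i$ for each frame, $\xi_b$ for each window and $u_j$ for each $j\in J$, independently and with the laws of Lemma~\ref{lem:estimation}. With $z\in\R^\nu$, define
\begin{gather*}
w_b=\xi_b+\sum_{j\in J:\,b(j)=b}U_{i(j)}u_j,\qquad
\Phi(X)=a\sum_i\omega(t/a-i)\,U_i\,s_a(p),\\
f(X,z)=\mu\rho\,F(X/\rho)-\frac{\beta^2\mu}{a}\sum_b\omega(t/\ell-b)\,\ip{w_b}{s_\ell(z)} .
\end{gather*}
The starting point is the origin. In the sums over $i$ and $b$, the summands have disjoint supports in $t$. Hence $\|D\Phi\|\le Ca$ and $\|D^2\Phi\|\le C$.

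Put $u_{ib}=u_j$ if $(i,b)=(i(j),b(j))$ for some $j\in J$, and $u_{ib}=0$ otherwise. Let $\mathcal G$ be the event that \eqref{eq:u} holds and that
\begin{equation}\label{eq:good}
\|w_b\|\le4\Gamma,\qquad\|U_i^Tw_b-u_{ib}\|\le1/200\qquad\text{for all }i,b .
\end{equation}
To estimate its probability, recall that a random vector $Z\in\R^k$ with $\Ex e^{\ip vZ}\le e^{\tau^2\|v\|^2/2}$ for all $v$ satisfies $\Ex e^{\|Z\|^2/(4\tau^2)}\le2^{k/2}$. Thus $\Prob(\|Z\|^2>8\tau^2k)\le e^{-k}$. This gives $\|u_j\|\le1$ with probability at least $1-e^{-D}$. The separation in \eqref{eq:u} follows from \eqref{eq:smallball}, applied to $(u_j-u_{j'})/2$.

Condition on such $u_j$. Each $U_{i(j)}u_j$ is uniform on a sphere of radius at most one, and satisfies the above hypothesis with $\tau^2=1/\nu$. The summands of $w_b$ are independent, so $w_b$ satisfies it with $\tau^2=2\Gamma^2/\nu$. Given $U_i$, so does $U_i^T(w_b-U_iu_{ib})\in\R^D$. By \eqref{eq:params}, $4\Gamma\sqrt{D/\nu}\le12/K\le1/200$. A union bound now gives $\Prob(\mathcal G)\ge1-4T^22^{-D}\ge3/4$.

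\medskip\noindent\textbf{Step 3: on $\mathcal G$, the instance is admissible and a successful output has $y_T\in\K_T$.}
By Lemma~\ref{lem:chain}(i), the first term of $f$ has Hessian at most $C\mu/\rho$, gradient at most $C\mu\sqrt T$ and gap at most $C\mu\rho T$. All three are bounded by \eqref{eq:params}. Since $\mu\|w_b\|/a\le4\ell$, the second term and its first two derivatives are bounded by $C$. These constants do not depend on $K$.

Next, $f(\iota(\rho X))=\mu\rho\,(F-\beta^2H)(X)$, where
\[
H(t,p)=\frac1{a\rho}\sum_{i,b}\omega(\rho t/\ell-b)\,\Big\langle U_i^Tw_b,\ s_\ell\big(a\,\omega(\rho t/a-i)\,s_a(\rho p)\big)\Big\rangle .
\]
Here we used $s_\ell(U_iv)=U_is_\ell(v)$. At most one summand is nonzero at any $t$, and $\|U_i^Tw_b\|\le2$, so $\|\nabla_pH\|\le C_1$. For $\|p\|\le2$, both $s_a$ and $s_\ell$ act as the identity, and
\[
H(t,p)=\sum_{i,b}\omega(\rho t/\ell-b)\,\omega(\rho t/a-i)\,\ip{U_i^Tw_b}p .
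\]
By \eqref{eq:plateau} and \eqref{eq:good}, $H$ satisfies the hypotheses of Lemma~\ref{lem:chain}(ii). With \eqref{eq:pullback}, this proves the claim for large $C_0$.

We run the method on the random instance, enforcing its two budgets also outside $\mathcal G$. By the claim,
\begin{equation}\label{eq:success}
\Prob(\text{the output has }y_T\in\K_T)\ge\tfrac23\cdot\tfrac34=\tfrac12 .
\end{equation}

\medskip\noindent\textbf{Step 4: no stage can be skipped.}
Call $j\in J$ \emph{solved} if some evaluation point has $\|p/\rho-u_j\|\le1/40$. Consider an auxiliary run with a counter $k$, initially $1$. Each evaluation is answered with $F^{(k)}$ in place of $F$. After the answer, $k$ increases by one if $k\le T$ and $\theta_k(p/\rho)\ne0$. Projections are answered as usual; they do not depend on the $\pi_j$.

By (P1), the points submitted while $k\le j$ are independent of $\pi_j$. By \eqref{eq:cap}, with probability at least $1-TQd^{-5}\ge1-1/d$, no evaluation made at counter value $k$ has $y_j\in\K_j$ for any $j\ge k$. By (P2), the auxiliary run is then the true run. If in addition the output has $y_T\in\K_T$, the counter has passed $T$, and so every $j\in J$ is solved. With \eqref{eq:success},
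\begin{equation}\label{eq:allsolved}
\Prob(\text{every }j\in J\text{ is solved})\ge1/2-1/d .
\end{equation}

\medskip\noindent\textbf{Step 5: the oracles are local.}
An evaluation \emph{touches} window $b$ if $\omega(t/\ell-b)\ne0$. It touches at most one window, and it then uses one inner product with $w_b$.

A projection call $(v,\eta)$ \emph{touches} frame $i$ if $|v_t/a-i|\le1$, where $v_t$ is the $t$-coordinate of $v$. It touches at most three frames. We claim that it can be answered with at most four products with $U_i$ or $U_i^T$ for each touched frame, and without the other frames. If $v$ is within the oracle radius, \eqref{eq:nearest} shows that $\Pi(v)$ has $|t-v_t|\le Ca/(2C_0)\le a/2$. In this slab, each point of $\M$ has the form $(X,U_i\zeta_i(X))$, with $i$ touched and $\zeta_i$ a known map. Its squared distance to $v=(v',v'')$ is
\[
\|X-v'\|^2+\|\zeta_i(X)\|^2-2\ip{\zeta_i(X)}{U_i^Tv''}+\|v''\|^2 .
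\]
So the products $U_i^Tv''$ decide whether $v$ is too far and, if it is not, determine the $X$-coordinate of $\Pi(v)$. One product with $U_i$ then gives $\Pi(v)$. The tangent space there is $\{(\delta,U_iD\zeta_i(X)\delta):\delta\in\R^d\}$. Projecting $\eta$ onto it takes one product with $U_i^T$ and one with $U_i$.

\medskip\noindent\textbf{Step 6: counting.}
Call $j\in J$ \emph{neglected} if, over the whole run, at most $D/64$ projection calls touch frame $i(j)$ and at most $\Gamma^2D/100$ evaluations touch window $b(j)$. We claim that
\begin{equation}\label{eq:one}
\Prob(j\text{ is solved and neglected})\le1/100+Q2^{-D}\le1/50 .
\end{equation}
Fix all random objects, including the random bits of the method, except $U=U_{i(j)}$, $u=u_j$ and $\xi=\xi_{b(j)}$. Run the method with $\theta_j$ replaced by zero, and stop it before it exceeds either of the two limits. This run can be simulated by a procedure as in Lemma~\ref{lem:estimation}. The procedure first requests $Uu_{j'}$ for the other stages $j'$ that share the frame, of which there are at most $T\le D/16$. It then knows $w_b$ for all $b\ne b(j)$, and it knows $w_{b(j)}-(Uu+\xi)$. By Step~5, it needs at most $D/16$ further products and at most $\Gamma^2D/100$ inner products. It outputs $p/\rho$ for every evaluation point. The simulated and true runs agree up to the submission of the first point that solves $j$, unless a limit is exceeded earlier. Lemma~\ref{lem:estimation} therefore gives \eqref{eq:one}.

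Suppose now that
\begin{equation}\label{eq:budget}
\PE\le\frac{D}{64}\cdot\frac1{120\,\mu a}.
\end{equation}
Then at most $1/(40\mu a)$ frames exceed their limit, which is at most a quarter of the used frames. For large $K$, we also have
\[
\frac{\Gamma^2D}{100}\cdot\frac1{40\,\mu\ell}=\frac{a^2\ell D}{4000\,\mu^3}\ge\frac{K\lambda\epsilon\,d}{8000\,\mu^3}\ge Q ,
\]
so at most a quarter of the used windows exceed their limit. Hence, in every run, at least half of the stages in $J$ are neglected. Summing \eqref{eq:one} over $j\in J$ gives $\Prob(\text{every }j\in J\text{ is solved})\le1/25$, which contradicts \eqref{eq:allsolved}.

Thus \eqref{eq:budget} is false. Since $D\ge d/2$, $\mu<2C_0^3\epsilon$ and $a<2K^2\alpha$, we obtain $\PE\ge cd/(\alpha\epsilon)$.
\end{proof}

\begin{remark}
Part (b) is not specific to the projection retraction. In the coordinates $X$, the metric of the hard manifold does not depend on the $U_i$. An exponential map, a logarithm or the parallel transport of one vector can therefore be computed with one product with a single $U_i$, whose index is determined by the input. The proof applies unchanged if these operations are also allowed and counted in $\PE$.
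\end{remark}

\section{Conclusions}

We have determined, in high dimension, the joint cost of derivative-free optimization on submanifolds in function evaluations and projections. The optimal number of evaluations can be kept while a tangent basis is computed at only a small fraction of the iterations. Bases can be abandoned altogether at the price of $\Theta(\min\{d\epsilon^{-3},\sqrt{nd}\,\epsilon^{-2}\})$ evaluations. With a small enough fraction of that budget, every method needs $\Omega(d/\epsilon)$ projections. When $n\gg d$, the cost of the bases observed in \cite{TMG} can thus be reduced but not removed.

The results have some limits. The upper and lower bounds on $\PE$ differ by the factor $\sqrt{\log(e/\alpha)}$, and the lower bounds require $d\ge C\epsilon^{-2}\log(1/\epsilon)$. They concern methods that reach the manifold through an oracle, and do not apply to a method that uses closed-form bases of a particular manifold. Algorithm~\ref{alg} assumes exact function values and has not been tested numerically. Unlike the methods of \cite{TMG}, it also requires the problem constants. We leave open whether an adaptive method attains the same trade-off.

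\end{document}
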